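\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2.8cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[A geometric control condition for the Wentzell heat equation]{A geometric control condition for the planar heat equation with Wentzell boundary condition on an analytic curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the heat equation in a planar domain with a Wentzell boundary condition, without surface diffusion, on a real-analytic boundary curve. We relate null controllability to a family of rays, obtained by giving imaginary increments to the arclength parameter of the curve. If the rays foliate a collar in which each of them enters the control region before time $T$, then the system is null controllable in time $T$. If one ray stays in the domain and away from the closed control region up to time $T$, then it is not. For ring-shaped domains foliated by the rays, with a Dirichlet control on the second boundary curve, this gives the exact minimal time. Between two confocal ellipses it is an elliptic integral. For a rectangle with one Wentzell side, we determine the closed sets from which null controllability by a Dirichlet control is possible, and the minimal time.
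\end{abstract}

\maketitle

\section{Introduction}
Let $T>0$ and let $\Omega\subset\mathbb C$ be a bounded connected open set with smooth boundary. Let $\Gamma$ be a real-analytic component of $\partial\Omega$, and set $\Gamma_D=\partial\Omega\setminus\Gamma$, which may be empty. This paper deals with the null controllability of
\begin{equation}\label{sys}
\begin{cases}
u_t=\Delta u+\mathbf 1_\omega f &\text{in }(0,T)\times\Omega,\\
au_t+d\,\partial_\nu u-bu=0&\text{on }(0,T)\times\Gamma,\\
u=g&\text{on }(0,T)\times\Gamma_D,\\
(u,u|_\Gamma)|_{t=0}=U_0\in L^2(\Omega)\times L^2(\Gamma).
\end{cases}
\end{equation}
Here $\nu$ is the outer normal, $\omega\subset\Omega$ is open, and $a,b,d$ are real numbers with $ad>0$. One acts either by the distributed control $f$ or by the Dirichlet control $g$. Away from $\overline\omega$, the dynamic condition on $\Gamma$ is the Wentzell condition $a\Delta u+d\,\partial_\nu u-bu=0$.

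Such conditions go back to the work of Feller \cite{Fe} and Wentzell \cite{We} on diffusion processes. In heat conduction they describe a wall that stores heat \cite{Go}. If the wall also conducts heat, a surface diffusion term $\Delta_\Gamma u$ appears in the boundary condition. There is no such term in \eqref{sys}.

With surface diffusion, Maniar, Meyries and Schnaubelt \cite{MMS} proved null controllability in any time from any open set. Drift terms were added in \cite{KM}, and boundary controls were treated in \cite{CEKM}. These papers use Carleman estimates in which the surface diffusion absorbs a boundary term, and the method does not apply without it \cite[Remark 3.3]{MMS}. On an interval this difficulty is absent. Kumpf and Nickel \cite{KN} obtained approximate controllability there. Chorfi, Ismailov, Maniar and \"Oner \cite{CIMO} proved by the moment method that a Dirichlet control gives null controllability in any time, and they proposed the rectangle as the next problem. We know of no published geometric criterion for \eqref{sys}.

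In two dimensions a new kind of solution appears. In the half-plane $y>0$ there are surface waves which behave at high frequency like holomorphic functions of $x+iy+i(d/a)t$. Their value at depth $y$ is reproduced on the wall after a delay $(a/d)y$. We show that on a curved wall the role of the normals is played by the curves
\[
y\longmapsto\gamma(x+iy),
\]
where $\gamma$ is the holomorphic continuation of the arclength parametrization of $\Gamma$. We call them \emph{rays}, and we call $(a/d)y$ the time along the ray. In general the rays are not straight, and $y$ is not their length. Let $y_E(x)$ be the parameter at which the ray issued from $\gamma(x)$ first reaches a set $E$. Suppose that the rays foliate a collar of $\Gamma$ inside which each of them meets $\omega$. Our main result, Theorem \ref{main}, shows that the minimal time of null controllability from $\omega$ then satisfies
\begin{equation}\label{tmin}
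\frac ad\,\sup_x y_{\overline\omega}(x)\le T_{\min}\le\frac ad\,\sup_x y_\omega(x).
\end{equation}
This is a counterpart, for a parabolic system, of the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}. As for waves, the two bounds can differ only because of rays that graze $\omega$. The set $\omega$ need not be connected, and it need not separate $\Gamma$ from the rest of the domain. The lower bound requires a single ray and no collar.

We deduce the exact minimal time for a Dirichlet control on ring-shaped domains foliated by rays (Theorem \ref{ring}). We also answer the question of \cite{C<!---->IMO}, except at the critical time itself (Theorem \ref{rect}). In a rectangle of height $L$ with a Wentzell condition on the bottom side, a closed control set must contain the whole top side, and then $T_{\min}=aL/d$.

The main difficulty is the upper bound. Surface waves and ordinary interior modes are observed together on $\omega$, their sizes can differ by an exponential factor, and there is no separation of variables. We split every solution of the auxiliary spectral problem, near a ray, into two surface waves and a remainder. The remainder is computed from the values of the solution far from $\Gamma$, holomorphically in the spectral parameter and with a subexponential loss. This turns the heat equation into a transport system along the rays.

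Several ingredients are borrowed. The complex representation of solutions is due to Vekua \cite{Ve}, and its continuation through the boundary follows Lewy \cite{Le}. Related surface waves occur in the study of Steklov eigenfunctions on analytic domains \cite{PST,GT}. The sideways Cauchy problem with a Gevrey cutoff is Littman's device \cite{Li}. The iteration of interpolation inequalities in time follows \cite{Mi,AEWZ}. The use of Runge's theorem to disprove observability is due to Koenig \cite{Ko}, for the half-heat and Grushin equations; see also \cite{DK}.

In Section \ref{s2} we set up the problem, and in Section \ref{s3} we state the geometric condition. Section \ref{s4} treats the auxiliary spectral problem. The two parts of the main theorem are proved in Sections \ref{s5} and \ref{s6}. Section \ref{s7} is devoted to Dirichlet controls, and Section \ref{s8} lists what remains open.

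\section{Well-posedness}\label{s2}
Dividing lengths by $a/d$ and times by $(a/d)^2$ reduces \eqref{sys} to the case $a=d=1$, with another value of $b$. We use this normalization in this section and in all proofs. Functions may be complex valued. Everything below also holds, with the same proofs, if $\Omega$ lies in a flat cylinder $\mathbb C/\ell_0\mathbb Z$. We need this only for the rectangle.

Let $H=L^2(\Omega)\times L^2(\Gamma)$, with norm $\|\cdot\|$ and bilinear pairing $\langle\cdot,\cdot\rangle$. The space $V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$ is densely and compactly embedded in $H$ by $v\mapsto(v,v|_\Gamma)$. The form
\[
v\longmapsto\int_\Omega|\nabla v|^2-b\int_\Gamma|v|^2,\qquad v\in V,
\]
is closed and bounded below. It defines a self-adjoint operator $\mathcal Av=(-\Delta v,\partial_\nu v-bv)$ with compact resolvent. Regularity for the Dirichlet and Neumann problems gives $D(\mathcal A^n)\subset H^n(\Omega)$ by induction.

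For $g=0$ and $f\in L^2$, System \eqref{sys} therefore has a unique solution $U=(u,u_\Gamma)$ in $C([0,T];H)\cap L^2(0,T;V)$. For $g\in L^2((0,T)\times\Gamma_D)$, the solution $U\in L^2(0,T;H)$ is defined by transposition, as in \cite{CIMO}. If $U(T)=0$, then
\begin{equation}\label{weak}
\begin{aligned}
\langle U_0,\psi(0)\rangle&+\int_0^T\!\!\int_\Omega u(\psi_t+\Delta\psi)+\int_0^T\!\!\int_\Gamma u_\Gamma(\psi_t-\partial_\nu\psi+b\psi)\\
&=\int_0^T\!\!\int_{\Gamma_D}g\,\partial_\nu\psi-\int_0^T\!\!\int_\omega f\psi
\end{aligned}
\end{equation}
for every $\psi\in C^2([0,T]\times\overline\Omega)$ that vanishes on $\Gamma_D$.

\section{Controllability and the geometric condition}\label{s3}
\begin{definition}
System \eqref{sys} is \emph{null controllable from $\omega$ in time $T$} if for each $U_0\in H$ there is $f\in L^2((0,T)\times\omega)$ such that the solution with $g=0$ satisfies $U(T)=0$. Null controllability from a subset of $\Gamma_D$ is defined likewise, with $f=0$ and $g\in L^2$ supported in that subset.
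\end{definition}

By the usual duality, null controllability from $\omega$ is equivalent to the inequality
\begin{equation}\label{obs}
\|\varphi(T)\|\le C\|\varphi\|_{L^2((0,T)\times\omega)},\qquad\varphi(t)=e^{-t\mathcal A}\varphi_0,\quad\varphi_0\in H.
\end{equation}

Let $\ell$ be the length of $\Gamma$. Let $\gamma:\mathbb R\to\mathbb C$ parametrize $\Gamma$ by arclength, with $\Omega$ on its left; on a cylinder we take a lift. Then $\gamma$ is real-analytic and $\gamma'$ is $\ell$-periodic. We write $p=x+iy$ and $\gamma^*(p)=\overline{\gamma(\bar p)}$. The identity $\gamma'\gamma^{*\prime}=1$ holds on $\mathbb R$. Hence $\gamma'\ne0$ in every domain, symmetric about $\mathbb R$, to which $\gamma$ extends holomorphically.

\begin{definition}
The \emph{ray} $y\mapsto\gamma(x+iy)$ is \emph{defined up to $Y$} if $\gamma$ extends holomorphically to a neighbourhood of the segment $x+i[-Y,Y]$. For $E\subset\overline\Omega$, we denote by $y_E(x)$ the infimum of the $y\ge0$ such that the ray is defined up to $y$ and $\gamma(x+iy)\in E$.

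A smooth $\ell$-periodic function $h>0$ defines a \emph{collar} if $\gamma$ extends holomorphically to a neighbourhood of $\{|y|\le h(x)\}$ and maps $\{0<y\le h(x)\}/\ell\mathbb Z$ injectively into $\Omega$.
\end{definition}

Every small constant defines a collar. If $h$ does, then so does $h+\delta$ for small $\delta>0$, by compactness and local injectivity.

\begin{theorem}\label{main}
Let $\Omega$, $\Gamma$, $\omega$ and $a,b,d$ be as in \eqref{sys}.
\begin{enumerate}
\item[(i)] Suppose that some collar $h$ satisfies $y_\omega(x)<h(x)$ for all $x$. Then \eqref{sys} is null controllable from $\omega$ in every time $T>\frac ad\sup_xy_\omega(x)$.
\item[(ii)] Suppose that some ray is defined up to $Y$, lies in $\Omega$ for $0<y\le Y$, and avoids $\overline\omega$ for $0\le y\le Y$. Then \eqref{sys} is not null controllable in any time $T\le\frac adY$, even if $f$ and $g$ are used together.
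\end{enumerate}
\end{theorem}

Under the hypothesis of (i), the two statements give \eqref{tmin}.

For example, in the disc $|z|<R$ we have $\gamma(x+iy)=Re^{-y/R}e^{ix/R}$, and every constant defines a collar. If some radius $(0,R]e^{i\alpha}$ misses $\overline\omega$, null controllability fails in every time. If every open radius meets $\omega$, it holds for $T>\frac adR\log(R/r)$, where $r=\inf_\alpha\sup\{\rho:\rho e^{i\alpha}\in\omega\}$.

\section{The auxiliary spectral problem}\label{s4}
We identify a function on a collar with its periodic pullback by $\gamma$. Set
\[
m(p,q)=\gamma'(p)\gamma^{*\prime}(q),\qquad\mu=\lambda+b,
\]
so that $m(p,p)=1$. The function $e^{-\lambda t}\phi$ solves the heat equation and the Wentzell condition if and only if
\begin{equation}\label{spec}
4\phi_{p\bar p}+\lambda m(p,\bar p)\phi=0\quad(y>0),\qquad\phi_p-\phi_{\bar p}=i\mu\phi\quad(y=0).
\end{equation}
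We shall replace $\bar p$ by an independent variable $q$. For a function $\Psi(p,q)$, put
\[
\mathcal B\Psi(p)=(\Psi_p-\Psi_q-i\mu\Psi)(p,p).
\]

Fix slopes $0<k<k'<k''$, a point $x_0\in\mathbb R$ and a height $Y>0$. Define
\[
\Diamond_\theta=\{p:|x-x_0|/k+|y|\le\theta Y\},\qquad\Diamond=\Diamond_1,\qquad p_\pm=x_0\pm iY,
\]
\[
\Lambda=\{\lambda\in\mathbb C:\Re\lambda\ge\lambda_*+k'|\Im\lambda|\}.
\]
The number $\lambda_*\ge1$ will be enlarged finitely many times. Since $k<k'$, there is $c>0$ such that
\begin{equation}\label{dec}
|e^{i\lambda\zeta}|\le e^{-c|\lambda||\zeta|}\qquad\text{for }\lambda\in\Lambda,\quad|\Re\zeta|\le k\Im\zeta.
\end{equation}
This applies to the positive multiples of $p_+-p$ and of $p-p_-$ when $p\in\Diamond$.

A holomorphic, possibly operator-valued function on $\Lambda$ is called \emph{tame} if its norm is at most $Ce^{C|\lambda|^{2/3}}$. It is called a \emph{symbol} if it equals a constant, its \emph{principal part}, plus $O(|\lambda|^{-1/2})$. Let $\mathcal X$ be the Banach space of continuous functions on $\Diamond^2$ that are holomorphic in the interior.

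\subsection{Surface waves}
Assume that $\gamma$ is holomorphic near $\Diamond$. For $w$ continuous on $\Diamond$ and holomorphic inside, consider the problem
\begin{equation}\label{P}
4\Psi_{pq}+\lambda m\Psi=0,\qquad\Psi_q(p_+,\cdot)=0,\qquad\mathcal B\Psi=w.
\end{equation}

\begin{lemma}\label{wave}
If $\lambda_*$ is large, the following statements hold for $\lambda\in\Lambda$.
\begin{enumerate}
\item[(a)] For $w=0$, Problem \eqref{P} has a solution $U_+=e^{i\lambda(p-x_0)}A_+$, where $A_+:\Lambda\to\mathcal X$ is bounded and holomorphic. Every solution on $(\Diamond\cap\{y\ge0\})\times\Diamond$, continuous and holomorphic inside, is a multiple of $U_+$.
\item[(b)] For $\theta<1$, the amplitude $A_+$ and each of its derivatives in $(p,q)$ are symbols, uniformly on $\Diamond_\theta^2$. The principal part of $A_+$ is
\[
A_+^0(p,q)=\exp\Big(i\big(b+\tfrac12\big)(p-p_+)+\frac i4\int_p^qm(p,\sigma)\,d\sigma\Big).
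\]
\item[(c)] There is a tame linear operator $G(\lambda)$, with values in $\mathcal X$, such that $G(\lambda)w$ solves \eqref{P}.
\end{enumerate}
\end{lemma}

\begin{proof}
All integrals are taken along segments. Let
\[
\mathcal V\Psi(p,q)=-\frac\lambda4\int_{p_+}^pm(s,q)\Psi(s,q)\,ds,\qquad v(p)=\Psi(p,p).
\]
Problem \eqref{P} says that $\Psi_q=\mathcal V\Psi$ and $v'-i\mu v=2\mathcal V\Psi(p,p)+w$. With the additional condition $v(p_*)=v_*$, it is equivalent to
\begin{equation}\label{int}
\Psi(p,q)=v_*e^{i\mu(p-p_*)}+\int_{p_*}^pe^{i\mu(p-s)}\big(2\mathcal V\Psi(s,s)+w(s)\big)\,ds+\int_p^q\mathcal V\Psi(p,\sigma)\,d\sigma.
\end{equation}
We use the weight $\varrho(p,q)=e^{2N|p-p_+|+N|q-p|}$. It satisfies
\begin{equation}\label{wt}
\varrho(s,q)\le e^{-N|p-s|}\varrho(p,q)\quad(s\in[p_+,p]),\qquad\int_p^q\varrho(p,\sigma)\,|d\sigma|\le\frac{\varrho(p,q)}N.
\end{equation}

(a) Take $p_*=p_+$ and the norm $\sup|e^{-i\lambda(p-x_0)}\Psi|/\varrho$. By \eqref{dec} and \eqref{wt}, $\mathcal V$ is bounded independently of $\lambda$ and $N$. Each of the two outer integrations in \eqref{int} has norm at most $C/N$. Hence the right side of \eqref{int} is a contraction for a large fixed $N$. The choice $v_*=e^{i\lambda(p_+-x_0)}$ gives $U_+$, with $|A_+|\le C$ and $A_+(p_+,p_+)=1$. The dependence on $\lambda$ is holomorphic, because we have inverted an entire family of operators on $\mathcal X$. The same contraction estimate holds when $p$ is restricted to the upper half of $\Diamond$. A homogeneous solution there is thus determined by $v(p_+)$.

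(b) Let $r(p)=\operatorname{dist}(p,\partial\Diamond)$. Since $A_+$ is bounded, Cauchy's estimate gives
\[
|(mA_+)(s,q)-(mA_+)(p,q)|\le C|s-p|/r(p),\qquad s\in\Diamond.
\]
Together with \eqref{dec}, this yields
\[
\partial_qA_+=-\frac\lambda4\int_{p_+}^pe^{i\lambda(s-p)}(mA_+)(s,q)\,ds=\frac i4mA_++e(p,q),\qquad|e|\le C\min\Big(1,\frac1{|\lambda|r(p)}\Big).
\]
The equation for $v$ becomes $\frac d{dp}A_+(p,p)=i(b+\frac12)A_+(p,p)+2e(p,p)$. On the segment from $p_+$ to a point of $\Diamond_\theta$ we have $r(s)\ge c|s-p_+|$, so the integral of $|e|$ there is $O(|\lambda|^{-1}\log|\lambda|)$. Solving this equation and then the equation in $q$, we get $A_+=A_+^0+O(|\lambda|^{-1/2})$ on $\Diamond_\theta^2$. As $\theta<1$ is arbitrary, Cauchy's estimates give the statement about derivatives.

(c) Take $p_*=p_-$, $v_*=0$, and the norm $\sup|\Psi|/\varrho$ with $N=N_0|\lambda|^{1/2}$. By \eqref{wt}, $\mathcal V$ now has norm at most $C|\lambda|/N$. For $s\in[p_-,p]$, \eqref{dec} gives
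\[
|e^{i\mu(p-s)}|\varrho(s,s)\le Ce^{-(c|\lambda|-2N)|p-s|}\varrho(p,p).
\]
As soon as $c|\lambda|\ge4N$, the linear part of \eqref{int} therefore has norm at most $C/N+C/N_0^2$. This is less than $1/2$ if first $N_0$ and then $\lambda_*$ are large. The solution is bounded by $Ce^{C|\lambda|^{1/2}}\sup|w|$, and it is holomorphic in $\lambda$ as in (a).
\end{proof}

The map $\Psi(p,q)\mapsto\overline{\Psi(\bar q,\bar p)}$, $\lambda\mapsto\bar\lambda$, preserves the differential equation and changes $\mathcal B\Psi(p)$ into $-\overline{\mathcal B\Psi(\bar p)}$. It gives the analogue of Lemma \ref{wave} for the condition $\Psi_p(\cdot,p_-)=0$, with a second wave $U_-=e^{-i\lambda(q-x_0)}A_-$.

\subsection{Decomposition of the solutions}
In the next statement the remainder depends only on the values of $\phi$ at the inner edge of the collar. These may be exponentially smaller than the values on $\Gamma$.

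\begin{proposition}\label{split}
Let $h>0$ and $\delta>0$, and suppose that $h+\delta$ defines a collar. Put $\Sigma=\{h\le y\le h+\delta\}$, and take $k\|h'\|_\infty\le1$ and $Y=h(x_0)$. There is a tame operator $R(\lambda):C^1(\Sigma/\ell\mathbb Z)\to\mathcal X$ with the following property. If $\lambda\in\Lambda$ and $\phi$ is a smooth periodic solution of \eqref{spec} on $\{0\le y\le h+\delta\}$, then for some $c_\pm\in\mathbb C$
\begin{equation}\label{nf}
\phi(p)=\big(c_+U_++c_-U_-+R(\lambda)\phi|_\Sigma\big)(p,\bar p),\qquad p\in\Diamond,\quad y\ge0.
\end{equation}
The number $\lambda_*$ and all bounds, here and in Lemma \ref{wave}, are uniform in $x_0$.
\end{proposition}

\begin{proof}
Let $D=\{|y|<h+\delta\}$ and $D_\pm=D\cap\{\pm y>0\}$. These sets are simply connected, and $\Diamond\subset\{|y|\le h\}$. The Riemann function
\[
J(p,q;s,\sigma)=\sum_{n\ge0}\frac{(-\lambda/4)^n}{n!^2}\big(\gamma(p)-\gamma(s)\big)^n\big(\gamma^*(q)-\gamma^*(\sigma)\big)^n
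\]
solves the first equation of \eqref{P} both in $(p,q)$ and in $(s,\sigma)$. It equals $1$ if $s=p$ or $\sigma=q$. For $|\lambda|\ge1$, $J$ and each of its derivatives are bounded on $\overline D^4$ by
\begin{equation}\label{Jb}
C\exp\big(C|\lambda|^{1/2}(1+|p-s|+|q-\sigma|)\big).
\end{equation}

For $p\in\overline D_+$ and $q\in\overline D_-$, set
\begin{equation}\label{ext}
\Phi(p,q)=\phi(p)-\int_{\bar q}^p\Big(\phi(s)J_s(p,q;s,\bar s)\,ds+\phi_{\bar s}(s)J(p,q;s,\bar s)\,d\bar s\Big).
\end{equation}
The form under the integral is closed by \eqref{spec}, so the path in $\overline D_+$ is arbitrary. The values of $J$ at $s=p$ and at $\sigma=q$ give $\Phi_{\bar p}=\Phi_{\bar q}=0$. Moreover $\Phi(p,\bar p)=\phi(p)$. By the identity theorem, $4\Phi_{pq}+\lambda m\Phi=0$.

We claim that $\Phi=\Phi_0+\Phi_++\Phi_-$, where $\Phi_0=\phi(p_+)J(p,q;p_+,p_-)$ and
\[
\Phi_+=\int_{p_+}^p\Phi_p(s,p_-)J(p,q;s,p_-)\,ds,\qquad\Phi_-=\int_{p_-}^q\Phi_q(p_+,\sigma)J(p,q;p_+,\sigma)\,d\sigma.
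\]
Indeed, each of the three terms solves the differential equation, and their sum agrees with $\Phi$ for $p=p_+$ and for $q=p_-$. These data determine the Taylor series at $(p_+,p_-)$.

The functions $\Phi_0$, $\Phi_+$ and $\Phi_-$ are holomorphic on $D\times D$, $D_+\times D$ and $D\times D_-$, respectively. Hence $w_0=\mathcal B\Phi_0$ is holomorphic in $D$ and $w_\pm=\mathcal B\Phi_\pm$ is holomorphic in $D_\pm$. All three are continuous up to the boundary. The boundary condition in \eqref{spec} reads $w_0+w_++w_-=0$ on $\mathbb R$. By Morera's theorem, this identity extends $w_+$ and $w_-$ holomorphically to $D$.

We compute $w_+$ on the upper boundary of $D$, and $w_-$ on the lower one, by integrating along fixed paths in $\Sigma$ and in its mirror image, both in \eqref{ext} and in $\Phi_\pm$. This shows that, for every $s\in\partial D$, $w_\pm(s)$ is a linear functional of $\phi|_\Sigma\in C^1$ which is entire in $\lambda$. By \eqref{Jb}, its norm is at most $C\exp(C|\lambda|^{1/2}(1+|s-x_0|))$. For fixed $\lambda$ and $\phi$, the functions $w_\pm$ grow at most exponentially in $D$, since $\phi$ is periodic. Put $E(s)=\exp(-\cosh(\epsilon(s-x_0)))$, where $\epsilon\max(h+\delta)=1$. Cauchy's formula gives
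\[
w_\pm(p)=\frac1{2\pi iE(p)}\int_{\partial D}\frac{E(s)w_\pm(s)}{s-p}\,ds,\qquad p\in\Diamond.
\]
Since $|\lambda|^{1/2}r\le|\lambda|^{2/3}+r^4$ and $E$ decays doubly exponentially, the right side defines tame operators $\phi|_\Sigma\mapsto w_\pm|_\Diamond$.

Finally, $\Phi_+$ solves \eqref{P} with $w=w_+$ for $p$ in the upper half of $\Diamond$. By Lemma \ref{wave}, $\Phi_+=G(\lambda)w_++c_+U_+$ there. The symmetric statement holds for $\Phi_-$, and $\Phi_0$ is a tame function of $\phi(p_+)$. Adding the three terms gives \eqref{nf}. The constants depend only on $b$, $h$, $\delta$, $\theta$, the slopes, and bounds for $\gamma'$ near $\overline D$, so they are uniform in $x_0$.
\end{proof}

Write $\mathbf v=(\phi_p,\phi_{\bar p})^{\mathsf T}$, and let $\mathbf r$ be the corresponding vector for the last term of \eqref{nf}. On the upper half of $\Diamond_\theta$, $\theta<1$, the vector $\mathbf r$ and its derivatives are tame functions of $\phi|_\Sigma$. Differentiating \eqref{nf} gives
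\begin{equation}\label{Me}
\mathbf v-\mathbf r=\lambda\mathsf M\mathbf e,\qquad
\mathbf e=\begin{pmatrix}c_+e^{i\lambda(p-x_0)}\\c_-e^{-i\lambda(\bar p-x_0)}\end{pmatrix},\qquad
\mathsf M=\begin{pmatrix}iA_+&0\\0&-iA_-\end{pmatrix}+\frac1\lambda\begin{pmatrix}\partial_pA_+&\partial_pA_-\\\partial_qA_+&\partial_qA_-\end{pmatrix}.
\end{equation}
By Lemma \ref{wave}(b), $\mathsf M^{-1}$ exists and is a symbol if $\lambda_*$ is large. We use the maximum norm on $\mathbb C^2$ and write $\mathsf D=\operatorname{diag}(1,-1)$.

\begin{corollary}\label{first}
In the setting of Proposition \ref{split}, let $\theta<1$ and let $\lambda_*$ be large. At every point with $0\le y\le\theta h(x)$,
\[
\partial_x\mathbf v=i\lambda\mathsf D\mathbf v+Q_1(\lambda)\mathbf v+W_1(\lambda)\phi|_\Sigma,\qquad\partial_y\mathbf v=-\lambda\mathbf v+Q_2(\lambda)\mathbf v+W_2(\lambda)\phi|_\Sigma.
\]
The $Q_j$ are symbols and the $W_j$ are tame, uniformly with respect to the point. The principal parts of the $Q_j$ are bounded by a constant $C_0$ that does not depend on the slopes.
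\end{corollary}

\begin{proof}
Take $x_0=x$ in \eqref{Me}. We have $\partial_x\mathbf e=i\lambda\mathsf D\mathbf e$ and $\partial_y\mathbf e=-\lambda\mathbf e$. This gives the equations with
\[
Q_1=(i\lambda[\mathsf M,\mathsf D]+\partial_x\mathsf M)\mathsf M^{-1},\qquad Q_2=(\partial_y\mathsf M)\mathsf M^{-1},
\]
the terms containing $\mathbf r$ being tame. The off-diagonal entries of $\lambda\mathsf M$ are symbols, so $Q_1$ and $Q_2$ are symbols. Their principal parts are computed from $A_\pm^0$, which do not involve the slopes.
\end{proof}

\subsection{Return to the time variable}
Let $\lambda^*\ge\lambda_*+1$. Consider a finite sum $F(t)=\sum_jF_je^{-\lambda_jt}$, with real exponents $\lambda_j\ge\lambda^*$ and coefficients in a Banach space. For a function $W$ on $\Lambda$, put $(WF)(t)=\sum_jW(\lambda_j)F_je^{-\lambda_jt}$. For $\zeta\in\mathbb C$, put
\[
S(\zeta)=\zeta+\{|\Im t|\le k''\Re t\},\qquad\|F\|_\zeta=\sup_{t\in S(\zeta)}e^{\lambda^*\Re t}\|F(t)\|.
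\]

\begin{lemma}\label{calc}
If $W$ is tame and $0<\tau\le1$, then $\|WF\|_{\zeta+\tau}\le Ce^{C/\tau^2}\|F\|_\zeta$. If $Q$ is a symbol with principal part $Q^0$, then
\[
\|QF-Q^0F\|_\zeta\le C'(\lambda^*-\lambda_*)^{-1/2}\|F\|_\zeta,
\]
where $C'$ does not depend on $\lambda^*$.
\end{lemma}

\begin{proof}
For $z\in\partial\Lambda$, let $L_z$ be the half-line $\sigma=\rho(1\pm ik'')$, $\rho>0$, the sign being that of $\Im z$. On it $\Re(z\sigma)=\rho(\lambda_*-(k''-k')|\Im z|)$, so $\int_{L_z}e^{(z-\lambda_j)\sigma}d\sigma=(\lambda_j-z)^{-1}$. Cauchy's formula yields
\[
(WF)(t+\tau)=-\frac1{2\pi i}\int_{\partial\Lambda}W(z)e^{-\tau z}\int_{L_z}e^{z\sigma}F(t+\sigma)\,d\sigma\,dz.
\]
For $t\in S(\zeta)$, the inner integral is bounded by
\[
\frac{Ce^{-\lambda^*\Re t}\|F\|_\zeta}{\lambda^*-\lambda_*+(k''-k')|\Im z|}.
\]
The first claim follows from $\int_0^\infty e^{C\xi^{2/3}-k'\tau\xi}d\xi\le Ce^{C/\tau^2}$. For the second, take $W=Q-Q^0$ and $\tau=0$.
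\end{proof}

\section{Null controllability}\label{s5}
We prove Theorem \ref{main}(i). Choose $\delta>0$ such that $h+9\delta$ defines a collar, and set
\[
h_j=h+j\delta,\qquad\mathcal N_j=\{0\le y\le h_j\},\qquad\Omega_j=\Omega\setminus\mathcal N_j,\qquad0\le j\le9.
\]
By a \emph{finite solution} we mean a finite sum $\varphi(t)=\sum_je^{-\lambda_jt}\phi_j$ with $\mathcal A\phi_j=\lambda_j\phi_j$. It is entire in $t$. Constants never depend on $\varphi$, $t$ or $\tau$.

\subsection{Two estimates away from the wall}
Lemma \ref{calc} requires bounds at complex times. Analyticity of the semigroup provides them in terms of the full norm of $\varphi$, which includes the surface waves. We need bounds that involve only values away from $\Gamma$.

\begin{lemma}\label{litt}
There are $k_0>0$ and $\lambda_0>0$ with the following property. Let $\varphi$ be a finite solution with exponents larger than $\lambda_0$. If $t\ge0$, $0<\tau\le1$ and $|\Im z|\le k_0(\Re z-\tau)$, then
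\[
\|\varphi(t+\tau+z)\|_{L^2(\Omega_6)}\le Ce^{C/\tau^2}\sup_{t\le s\le t+\tau}\|\varphi(s)\|_{L^2(\Omega_2)}.
\]
\end{lemma}

\begin{proof}
We use Proposition \ref{split} and \eqref{Me} with $h_4$ in place of $h$. Choose $\theta$ and $k/k'$ so close to $1$ that $\theta(k/k')h_4\ge h_3+\delta/2$. Take $\lambda_*$ outside the spectrum of $\mathcal A$, and put $k_0=k'$ and $\lambda_0=\lambda_*$. Let $\psi\in L^2(\Omega_6)$ have norm one, and regard it as an element of $H$ with zero boundary component.

\emph{Step 1: the trace of the resolvent.} For $\lambda\in\partial\Lambda$, the function $\phi_\lambda=(\lambda-\mathcal A)^{-1}\psi$ is bounded in $H$ and solves \eqref{spec} for $y<h_6$. By local elliptic estimates, its norm in $C^1(\mathcal N_5)$ grows at most polynomially in $\lambda$. Apply \eqref{Me} at the two real points $x_0\pm\theta kh_4(x_0)$. Since $\mathsf M^{-1}$ is bounded,
\[
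|c_\pm|\,e^{\theta kh_4(x_0)|\Im\lambda|}\le Ce^{C|\lambda|^{2/3}}.
\]
Formula \eqref{nf}, read on the diagonal $q=p$, continues the trace $v_\lambda=\phi_\lambda|_\Gamma$ holomorphically to the interior of $\Diamond$. The continuations obtained for different $x_0$ agree. On $\partial\Lambda$ we have $|e^{\pm\lambda y}|\le Ce^{k'|y||\Im\lambda|}$. Evaluating at $x_0+iy$ and letting $x_0$ vary, we obtain
\begin{equation}\label{tr}
|v_\lambda|\le Ce^{C|\lambda|^{2/3}}\qquad\text{on }D'=\{|y|<h_3+\delta/2\}.
\end{equation}
Let $\Pi$ be the spectral projection of $\mathcal A$ on $(\lambda_0,\infty)$, and set
\[
u(\sigma)=e^{-(z+\sigma)\mathcal A}\Pi\psi=\frac1{2\pi i}\int_{\partial\Lambda}e^{-\lambda(z+\sigma)}\phi_\lambda\,d\lambda.
\]
For $\sigma$ within distance $c\tau$ of $[0,\tau]$, we have $\Re(\lambda(z+\sigma))\ge c\tau|\Im\lambda|$. By \eqref{tr} and Cauchy's estimates, the trace $v(\sigma)$ of $u(\sigma)$ satisfies
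\[
\sup_{D'}|\partial_\sigma^nv(\sigma)|\le Ce^{C/\tau^2}(C/\tau)^nn!,\qquad0\le\sigma\le\tau.
\]

\emph{Step 2: switching off the trace.} For $v$ periodic, bounded and holomorphic in $D'$, consider Riemann's formula
\[
\Psi(p,q)=v(p)-\int_q^p\Big(v(s)J_s(p,q;s,s)+\tfrac12(v'-i\mu v)(s)J(p,q;s,s)\Big)ds.
\]
As before, $J_s$ is the derivative with respect to the third argument. Differentiation shows that $4\Psi_{pq}+\lambda m\Psi=0$, $\Psi(p,p)=v(p)$ and $\mathcal B\Psi=0$. Thus $\mathcal C(\lambda)v=\Psi(p,\bar p)$ solves \eqref{spec} with trace $v$. By Holmgren's theorem, $\mathcal C(\lambda)v_\lambda=\phi_\lambda$ on $\mathcal N_3$. As an operator into $C^2(\mathcal N_3)$, $\mathcal C(\lambda)=\sum_n\lambda^n\mathcal C_n$ is entire and has norm at most $Ce^{C|\lambda|^{1/2}}$, by \eqref{Jb}. Hence $\|\mathcal C_n\|\le C^{n+1}/n!^2$.

Take a Gevrey function $\eta$, equal to $1$ near $0$ and to $0$ near $\tau$, with $|\eta^{(n)}|\le(C/\tau)^nn!^{3/2}$. Define
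\[
\tilde u(\sigma)=\sum_{n\ge0}\mathcal C_n(-\partial_\sigma)^n\big(\eta(\sigma)v(\sigma)\big).
\]
The series converges in $C^2(\mathcal N_3)$ together with its derivatives in $\sigma$. Its norm is at most $Ce^{C/\tau^2}$, because $\sum_n(C/\tau)^nn!^{-1/2}\le Ce^{C/\tau^2}$. Comparing powers of $\lambda$ in \eqref{spec} shows that $\tilde u$ solves the heat equation and the Wentzell condition on $\mathcal N_3$. It vanishes near $\sigma=\tau$. Near $\sigma=0$ it equals $u$, as one sees by summing under the contour integral.

\emph{Step 3: duality.} Let $\chi$ be a smooth cutoff, equal to $1$ on $\mathcal N_2$ and supported in $\{y<h_3\}$. The function $w=\chi\tilde u+(1-\chi)\eta u$ satisfies the homogeneous boundary conditions of \eqref{sys}, with $w(0)=u(0)$ and $w(\tau)=0$. The source
\[
F=w_\sigma-\Delta w=(1-\chi)\eta'u-[\Delta,\chi](\tilde u-\eta u)
\]
vanishes on $\mathcal N_2$, and $\|F(\sigma)\|_{L^2(\Omega)}\le Ce^{C/\tau^2}$. Integrating the derivative of $\langle\varphi(t+\tau-\sigma),w(\sigma)\rangle$, we find
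\[
\langle\varphi(t+\tau+z),\psi\rangle=\langle\varphi(t+\tau),w(0)\rangle=-\int_0^\tau\!\!\int_{\Omega_2}\varphi(t+\tau-\sigma)F(\sigma).
\]
Taking the supremum over $\psi$ proves the lemma.
\end{proof}

The second estimate is a combination of known facts.

\begin{lemma}\label{hold}
Let $\mathcal G\subset\Omega$ be a connected open set containing the layer $\mathcal L=\{h_1\le y\le h_2\}$ and a closed disc $B$. There is $\vartheta\in(0,1)$ such that, for every finite solution $\varphi$, $s\ge0$ and $0<\tau\le1$,
\[
\|\varphi(s+2\tau)\|_{L^2(\Omega_2)}\le Ce^{C/\tau}\Big(\sup_{[s,s+2\tau]\times B}|\varphi|\Big)^{\vartheta}\Big(\sup_{[s,s+2\tau]\times\mathcal G}|\varphi|\Big)^{1-\vartheta}.
\]
\end{lemma}

\begin{proof}
Let $s+\tau\le s'\le s+2\tau$, and suppose that the disc of radius $4r$ about $X_0$ lies in $\mathcal G$. Multiply $\varphi$ by a cutoff supported in this disc and in times larger than $s'-\tau$. Choose the cutoff equal to $1$ for $|X-X_0|\le3r$ and times larger than $s'-\tau/2$, and represent the product by the heat kernel. For real $X,\xi$,
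\[
\big|e^{-(X+i\xi-X')^2/4\sigma}\big|=e^{(|\xi|^2-|X-X'|^2)/4\sigma}.
\]
Hence $\varphi(s')$ extends holomorphically to $|X-X_0|<r$, $|\xi|<r$, with the bound $Ce^{C/\tau}\sup_{[s,s+2\tau]\times\mathcal G}|\varphi|$. The radius does not depend on $\tau$. Propagation of smallness for analytic functions along a fixed chain of discs (the two-constants theorem; see \cite{AEWZ}) then bounds $\|\varphi(s')\|_{C^1(\mathcal L)}$ by the right side of the claimed inequality.

The Dirichlet heat equation in $\Omega$ is observable from any nonempty open set in time $\tau$, with constant $Ce^{C/\tau}$ \cite{LR,FI,Mi}. By Duhamel's formula, a smooth function $\psi$ which vanishes on $\partial\Omega$ and on $\mathcal N_1$ therefore satisfies
\[
\|\psi(\tau)\|_{L^2(\Omega)}\le Ce^{C/\tau}\|\psi_t-\Delta\psi\|_{L^2((0,\tau)\times\Omega)}.
\]
We apply this on $[s+\tau,s+2\tau]$ to $(1-\chi)\varphi$, where $\chi=1$ on $\mathcal N_1$ and $\chi=0$ on $\Omega_2$. The source is supported in $\mathcal L$, and the lemma follows.
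\end{proof}

\subsection{The observability inequality}
\begin{proof}[Proof of Theorem \ref{main}(i)]
Choose $T_0>\sup y_\omega$ and $\varepsilon\in(0,1)$ with $T_0+7\varepsilon<T$. Put $T_1=T_0+5\varepsilon$ and $T_2=T_0+6\varepsilon$. By compactness, there are $\rho>0$, finitely many open intervals $I_n$ covering $\mathbb R/\ell\mathbb Z$, and heights $0<y_n<T_0$ such that
\begin{equation}\label{seg}
\{x+iy_n:\operatorname{dist}(x,I_n)\le\rho\}\subset\omega\cap\{y<h\}.
\end{equation}

We use Corollary \ref{first} with $h_8$ in place of $h$ and with $\theta h_8\ge h_7$. Thus $\Sigma=\{h_8\le y\le h_9\}$, and the equations hold on $\mathcal N_7$. Since $C_0$ does not depend on the slopes, we can choose new slopes $k<k'<k''$ such that
\begin{equation}\label{slopes}
k''\le k_0,\qquad k''\|h'\|_\infty\le1,\qquad k''T\le\rho,\qquad k''T(C_0+1)\le\tfrac12.
\end{equation}
We then fix $\lambda_*$. Finally, by Lemma \ref{calc}, we fix $\lambda^*>\lambda_0$ so large that
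\begin{equation}\label{Qb}
\|Q_jF\|_\zeta\le(C_0+1)\|F\|_\zeta,\qquad j=1,2.
\end{equation}

Let $\varphi\ne0$ be a finite solution with exponents at least $\lambda^*$, and set
\[
\mathcal O=\|\varphi\|_{L^2((0,T)\times\omega)}+\|\varphi(T_2)\|,\qquad M(t)=\sup_{t\le s\le T}\|\varphi(s)\|_{L^2(\Omega_2)}.
\]
Since $T_2<T$ and $D(\mathcal A^3)\subset C^1(\overline\Omega)$, we have
\begin{equation}\label{late}
e^{\lambda^*\Re\zeta}\|\varphi(\zeta)\|_{C^1(\overline\Omega)}\le C\mathcal O,\qquad\Re\zeta\ge T.
\end{equation}
Let $t\ge0$ and $0<\tau\le1$ with $t+6\tau\le T$, and put $t_0=t+4\tau$. We write $K$ for any quantity of the form $Ce^{C/\tau^2}(M(t)+\mathcal O)$.

\emph{Step 1: the transport system.} Lemma \ref{litt} and \eqref{late} give $\|\varphi\|_{t+2\tau}\le K$, with values in $L^2(\Omega_6)$. We have $\Delta^n\varphi=\partial_t^n\varphi$. Cauchy's estimates in time and interior elliptic estimates therefore yield
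\begin{equation}\label{far}
\|\varphi\|_{t+3\tau}\le K,\qquad\text{with values in }C^1(\{h_7\le y\le h_9\}).
\end{equation}
Let $\mathbf V=(V_1,V_2)^{\mathsf T}=(\varphi_p,\varphi_{\bar p})^{\mathsf T}$. Apply Corollary \ref{first} to each mode and sum. By \eqref{far} and Lemma \ref{calc}, at each point of $\mathcal N_7$,
\begin{equation}\label{trans}
(\partial_x+i\mathsf D\partial_t)\mathbf V=Q_1\mathbf V+\mathbf F_1,\qquad(\partial_y-\partial_t)\mathbf V=Q_2\mathbf V+\mathbf F_2,\qquad\|\mathbf F_j\|_{t_0}\le K.
\end{equation}

\emph{Step 2: complex times in $\omega$.} Fix $n$ and $x_0\in I_n$. Define
\[
\mathcal E=\{(\zeta,x):|x-x_0|+|\Im\zeta|\le k''(\Re\zeta-t_0),\ |x-x_0|\le\rho\},
\]
\[
\mathfrak m=\sup_{\mathcal E}e^{\lambda^*\Re\zeta}|\mathbf V(\zeta,x+iy_n)|<\infty.
\]
If $(\zeta,x)\in\mathcal E$, then $S(\zeta)\times\{x\}\subset\mathcal E$. By \eqref{Qb}, the right side of the first equation in \eqref{trans} is thus bounded on $\mathcal E$ by $e^{-\lambda^*\Re\zeta}((C_0+1)\mathfrak m+K)$.

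Points of $\mathcal E$ with $\Re\zeta\ge T$ are covered by \eqref{late}. If $\Re\zeta\le T$, we integrate the equation for $V_1$ along $(\zeta+i\xi,x+\xi)$ and the equation for $V_2$ along $(\zeta+i\xi,x-\xi)$, with $\xi$ running from $0$ to $-\Im\zeta$. Both paths stay in $\mathcal E$, and $|\Im\zeta|\le k''T$. They end at a real time in $[t_0,T]$ and at a point of the compact set \eqref{seg}. There, interior parabolic estimates bound $|\mathbf V|$ by $C\tau^{-C}\mathcal O$. Hence $\mathfrak m\le K+k''T(C_0+1)\mathfrak m$, and \eqref{slopes} gives $\mathfrak m\le K$. In particular,
\[
\|\mathbf V(\cdot,x_0+iy_n)\|_{t_0}\le K.
\]

\emph{Step 3: propagation along the rays.} For $0\le y\le h_7(x_0)$, the second equation in \eqref{trans} gives
\[
\mathbf V(\zeta,x_0+iy)=\mathbf V(\zeta+y-y_n,x_0+iy_n)+\int_{y_n}^y(Q_2\mathbf V+\mathbf F_2)(\zeta+y-y',x_0+iy')\,dy'.
\]
Put $t(y)=t_0+(y_n-y)_+$ and $\mathfrak n(y)=\|\mathbf V(\cdot,x_0+iy)\|_{t(y)}$. If $\zeta\in S(t(y))$ and $y'$ lies between $y_n$ and $y$, then $\zeta+y-y'\in S(t(y'))$. Therefore
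\[
\mathfrak n(y)\le K+C\Big|\int_{y_n}^y\mathfrak n(y')\,dy'\Big|,
\]
and Gronwall's lemma gives $\mathfrak n\le K$. We integrate $\partial_y\varphi$ from $y=h_7$, where \eqref{far} applies, and obtain
\begin{equation}\label{ray}
|\varphi(s,x+iy)|\le K\qquad\text{for }x\in I_n,\quad0\le y\le h_7(x),\quad s\ge t_0+(y_n-y)_+.
\end{equation}

\emph{Step 4: elimination of $M$.} The open set
\[
\mathcal G=\bigcup_n\{x\in I_n,\ y_n<y<h_7(x)\}
\]
is connected. It contains $\mathcal L$ and a closed disc $B\subset\omega$. By \eqref{ray}, $|\varphi|\le K$ on $[t_0,T]\times\mathcal G$, while $|\varphi|\le C\tau^{-C}\mathcal O$ on $[t_0,T]\times B$. Lemma \ref{hold} gives
\[
M(t+6\tau)\le Ce^{C/\tau^2}\mathcal O^\vartheta\big(M(t)+\mathcal O\big)^{1-\vartheta}.
\]
Take $t=\varepsilon/(j+1)$ and $t+6\tau=\varepsilon/j$ for $j\ge1$. The numbers $m_j=\log(1+M(\varepsilon/j)/\mathcal O)$ satisfy
\[
m_j\le Cj^4+(1-\vartheta)m_{j+1}.
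\]
They form a bounded sequence, since $M(0)<\infty$. Hence $m_1\le C\sum_{j\ge1}(1-\vartheta)^{j-1}j^4$, that is, $M(\varepsilon)\le C\mathcal O$.

Now take $t=\tau=\varepsilon$, so that $K\le C\mathcal O$. Then \eqref{ray} bounds $\varphi(T_1)$ on all of $\mathcal N_7$, including $\Gamma$, and $M(\varepsilon)$ bounds it on $\Omega_2$. We conclude that
\begin{equation}\label{relax}
\|\varphi(T_1)\|\le C\|\varphi\|_{L^2((0,T)\times\omega)}+C\|\varphi(T_2)\|.
\end{equation}
The finitely many modes below $\lambda^*$ are bounded on $[0,T]$ by $C\|\varphi(T_2)\|$. So \eqref{relax} holds for all finite solutions, and by density for all $\varphi_0\in H$.

\emph{Step 5: removal of the compact term.} Suppose that there are solutions $\varphi_j$ with $\|\varphi_j(T_1)\|=1$ which tend to zero in $L^2((0,T)\times\omega)$. Along a subsequence, $\varphi_j(T_1)\rightharpoonup\psi$. By compactness of the semigroup, $\varphi_j(T_1+s)\to e^{-s\mathcal A}\psi$ strongly for $s>0$. For $0<s<T-T_1$, the function $e^{-s\mathcal A}\psi\in V$ is real-analytic in $\Omega$ and vanishes on $\omega$, so it is zero. Hence $\psi=0$ and $\varphi_j(T_2)\to0$, which contradicts \eqref{relax}. The last term of \eqref{relax} can therefore be dropped, and \eqref{obs} follows.
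\end{proof}

\section{Lack of null controllability}\label{s6}
We superpose the waves $U_+$, with coefficients supplied by Runge's theorem.

\begin{lemma}\label{runge}
Let $Z\subset\mathbb C$ be compact, and suppose that no sector $S(\zeta)$, $\zeta\in Z$, meets the half-line $(-\infty,T]$. For $0<\eta<1/6$ there are finite exponential sums $F_\eta$, with exponents at least $\lambda^*$, such that
\[
\sup_\eta\,\sup_{\zeta\in Z}\big(\|F_\eta\|_\zeta+\|F_\eta'\|_\zeta\big)<\infty
\]
and, for $|x|\le\eta$,
\[
\|F_\eta\|_{T-ix}\le\frac2\eta,\qquad e^{\lambda^*T}|F_\eta(T-ix)|\ge\frac1{3\eta}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal S=\bigcup_{\zeta\in Z}S(\zeta)$. Choose $\epsilon\in(0,1]$ such that $\epsilon|\Im t|<\pi$ on the compact set $\mathcal S\cap\{\Re t\le T\}$, and put $z_0=e^{-\epsilon T}$. The compact set $\mathcal K=\{0\}\cup\{e^{-\epsilon t}:t\in\mathcal S\}$ does not meet $[z_0,\infty)$. Hence $z_0+\eta$ lies in the unbounded component of the complement of $\mathcal K\cup\{|z|\le z_0\}$.

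By Runge's theorem there is a polynomial $P_\eta$ such that $P_\eta(z)-(z-z_0-\eta)^{-1}$ and its derivative are bounded by $1$ on $\mathcal K\cup\{|z|\le z_0\}$. The pole stays at a fixed distance from $\mathcal K$, at distance $\eta$ from the disc, and within $2\eta$ of $z_0e^{i\epsilon x}$ for $|x|\le\eta$. So $F_\eta(t)=e^{-\lambda^*t}P_\eta(e^{-\epsilon t})$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let the ray start at $x_0=0$. The hypothesis persists when $Y$ is slightly increased, so we may assume $T<Y$. For small $k$, the map $\gamma$ is holomorphic near $\Diamond$. It embeds $\Diamond\cap\mathbb R$ in $\Gamma\setminus\overline\omega$ and maps $\Diamond\cap\{y>0\}$ into $\Omega\setminus\overline\omega$. Choose $\theta'<\theta<1$ and $k<k'<k''$ with $(k/k'')\theta'Y>T$. Let $\chi$ be smooth, equal to $1$ on $\Diamond_{\theta'}$ and supported in $\Diamond_\theta$. Put
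\[
Z=\{t-ip:0\le t\le T,\ p\in\operatorname{supp}\nabla\chi,\ y\ge0\}.
\]
For such $t$ and $p$, every real point of $S(t-ip)$ is at least $t+y+|x|/k''\ge(k/k'')\theta'Y>T$. So Lemma \ref{runge} applies. Define
\[
\Psi_\eta(t,p)=\big(A_+(\cdot\,;p,\bar p)F_\eta\big)(t-ip).
\]
This is a finite linear combination of the functions $e^{-\lambda t}U_+(\lambda;p,\bar p)$. It solves the heat equation and the Wentzell condition exactly on the upper half of $\Diamond$.

By Lemmas \ref{wave}(b) and \ref{calc}, $\Psi_\eta$ and $\nabla\Psi_\eta$ are bounded uniformly in $\eta$ for $0\le t\le T$, $p\in\operatorname{supp}\nabla\chi$ and $y\ge0$. The same lemmas give, for $|x|\le\eta$ and $\eta$ small,
\begin{equation}\label{big}
e^{\lambda^*T}|\Psi_\eta(T,x)|\ge\frac{|A_+^0(x,x)|}{3\eta}-\frac{2C'}{\eta\sqrt{\lambda^*-\lambda_*}}\ge\frac c\eta,
\end{equation}
provided that $\lambda^*$ was fixed large enough.

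Let $\psi_\eta$ be the function $\chi\Psi_\eta(T-t,\cdot)$ transferred to $\overline\Omega$ by $\gamma$ and extended by zero. If $\gamma$ is not injective, we sum over the preimages; the result is smooth because $\gamma$ is locally conformal. Suppose that $U_0=(0,v)$, with $v\in L^2(\Gamma)$, can be steered to zero, and use $\psi_\eta$ in \eqref{weak}. The right side vanishes. The two integrals on the left contain only terms with a derivative of $\chi$, so they are bounded uniformly in $\eta$. Hence
\[
\sup_\eta\Big|\int_\Gamma v\,\psi_\eta(0)\Big|<\infty.
\]
If this held for every $v$, the uniform boundedness principle would bound $\psi_\eta(0)$ in $L^2(\Gamma)$. But its norm is at least $c\eta^{-1/2}$, by \eqref{big}.
\end{proof}

\section{Dirichlet control}\label{s7}
We now take $f=0$ and control by the Dirichlet datum, as in \cite{CIMO}.

\subsection{Ring-shaped domains}
\begin{theorem}\label{ring}
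Let $h>0$ be smooth and $\ell$-periodic. Suppose that $\gamma$ is holomorphic near $\{|y|\le h\}$, that it is injective on $\{0\le y\le h\}/\ell\mathbb Z$, and that $\Omega=\gamma(\{0<y<h\})$. Then \eqref{sys} is null controllable from $\Gamma_D$ if $T>\frac ad\max h$, and it is not if $T<\frac ad\max h$.
\end{theorem}

\begin{proof}
The negative part is Theorem \ref{main}(ii) with $\omega=\emptyset$. For the positive part, take $\delta>0$ small and extend $U_0$ by zero to $\gamma(\{0<y<h+3\delta\})$. Apply Theorem \ref{main}(i) in this domain, with $\omega=\gamma(\{h+\delta<y<h+2\delta\})$, for which $y_\omega=h+\delta$. The controlled solution belongs to $L^2(0,T;H^1)$. Its trace on $\Gamma_D$ is the required control.
\end{proof}

\subsubsection*{\bf (i) Thin layers}
Let $\Omega$ consist of the points within distance $\delta$ of an analytic closed curve $\Gamma$, on one side of it. Define the curvature by $\gamma''=i\kappa\gamma'$. Then
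\[
\gamma(x+iy)=\gamma(x)+\big(y-\tfrac12\kappa(x)y^2\big)i\gamma'(x)+O(y^3).
\]
For small $\delta$, the implicit function theorem shows that Theorem \ref{ring} applies, and
\[
T_{\min}=\frac ad\Big(\delta+\frac{\delta^2}2\max_\Gamma\kappa+O(\delta^3)\Big).
\]

\subsubsection*{\bf (ii) Confocal ellipses}
Let $\Gamma$ be an ellipse with semi-axes $A>B$, and let $\Gamma_D$ be a smaller confocal ellipse with semi-axes $A'>B'>0$. Then
\begin{equation}\label{ell}
T_{\min}=\frac ad\int_0^{\eta_0}\sqrt{A^2+(A^2-B^2)\sinh^2\eta}\;d\eta,\qquad\eta_0=\log\frac{A+B}{A'+B'}.
\end{equation}
To see this, write $A=c\cosh\beta$ and $B=c\sinh\beta$. The map $w\mapsto c\cos(w-i\beta)$ sends $\{0<\Im w<\eta_0\}/2\pi\mathbb Z$ conformally onto $\Omega$, and $\eta_0<\beta$. The arclength $s(w)$ on $\Gamma$ satisfies
\[
s'(w)^2=\tfrac{c^2}2(\cosh2\beta-\cos2w).
\]
The right side has positive real part for $|\Im w|<\beta$. So $s$ is holomorphic in this strip with $\Re s'>0$. It is therefore injective there and maps horizontal lines to graphs. Hence Theorem \ref{ring} applies, with $\max h=\max_\xi\Im s(\xi+i\eta_0)$. Since $\Im s'(\xi+i\eta_0)$ has the sign of $\sin2\xi$, the maximum is attained at $\xi=\pi/2$. This gives \eqref{ell}.

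\subsection{The rectangle}
\begin{theorem}\label{rect}
Let $\Omega=(0,\ell)\times(0,L)$. Let $\Gamma$ be the bottom side, and let $E$ be a closed subset of the union $\Gamma_D$ of the three other sides.
\begin{enumerate}
\item[(i)] If $E$ contains the top side, then \eqref{sys} is null controllable from $E$ for $T>aL/d$, and it is not for $T<aL/d$.
\item[(ii)] Otherwise, \eqref{sys} is not null controllable from $E$ in any time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $T>L$. Extend $U_0$ as an odd function of $x$ to $(\mathbb R/2\ell\mathbb Z)\times(0,L)$, and apply Theorem \ref{ring} on this cylinder with $\gamma(p)=p$. The odd part of the controlled solution vanishes on the lateral sides and solves the problem. For $T<L$, the proof in Section \ref{s6} applies to a vertical ray, since it uses only a neighbourhood of that ray.

(ii) After a translation in $x$, there is $r>0$ such that $[-2r,2r]\times[0,L]$ lies in $\overline\Omega$ and meets neither $E$ nor the lateral sides. Fix $T$ and slopes $k'<k''<r/T$. For $\lambda\in\Lambda$ and $\lambda_*$ large, the contraction principle gives a holomorphic solution $\beta=\lambda+b+O(1/\lambda)$ of $\beta=(\lambda+b)\tanh(\beta L)$. Put $\alpha=(\beta^2+\lambda)^{1/2}=\lambda+b+\frac12+O(1/\lambda)$. The function
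\[
e^{i\alpha x}\big(e^{-\beta y}-e^{-\beta(2L-y)}\big)
\]
solves \eqref{spec} and vanishes for $y=L$. The amplitude $A(\lambda;x,y)=e^{i(\alpha-\lambda)x-(\beta-\lambda)y}$ and its derivatives are symbols on bounded sets, and the principal part of $A$ does not vanish.

Since $r/k''>T$, Lemma \ref{runge} applies to
\[
Z=\{\xi-ix:0\le\xi\le T+2L,\ r\le|x|\le2r\}\cup\{T+2L-ix:|x|\le r\}.
\]
Set
\[
\Psi_\eta=\big(A(\cdot\,;x,y)F_\eta\big)(t+y-ix)-\big(A(\cdot\,;x,2L-y)F_\eta\big)(t+2L-y-ix).
\]
By Lemma \ref{calc}, this function and its gradient are bounded uniformly in $\eta$ for $r\le|x|\le2r$. At $t=T$, $y=0$ and $|x|\le\eta$, the first term satisfies \eqref{big} and the second is bounded. Let $\chi=\chi(x)$ be equal to $1$ on $[-r,r]$ and supported in $(-2r,2r)$. Then $\chi\Psi_\eta(T-t,\cdot)$ vanishes on $\Gamma_D$, and its normal derivative vanishes on $E$. We conclude as in Section \ref{s6}.
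\end{proof}

\section{Conclusion}\label{s8}
For the planar heat equation with a Wentzell condition on an analytic curve, we have proved one sufficient and one necessary condition for null controllability, both in terms of the rays $y\mapsto\gamma(x+iy)$. When the rays reach the control region within a collar, the two conditions determine the minimal time, up to the effect of grazing rays. They give it exactly for a Dirichlet control on rings foliated by rays and on the rectangle.

We have not treated the critical time $T=T_{\min}$, nor dimensions above two. Our results also do not determine the minimal time when, before meeting $\omega$, the rays cross, reach a singularity of $\gamma$, or return to the boundary. The simplest example is an ellipse controlled from a small disc around its centre.

\end{document}
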